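\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[paperwidth=8.5in, textwidth=6in]{geometry}

\newtheorem{theorem}{Theorem}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\ben}{\mathrm{Ben}}
\newcommand{\mc}{\mathrm{MC}}
\newcommand{\rqmc}{\mathrm{RQMC}}

\title{Geometric means and optimal Bennett intervals for randomized quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budget of $N$ function evaluations can be spent on $N/n$ independent
copies of an $n$ point randomized quasi-Monte Carlo (RQMC) rule. For a rule
with variance $\sigma_0^2n^{-\theta}$, Jain, Hickernell, Owen and Sorokin
found the $n$ that makes Bennett's confidence interval narrowest. In a
second calculation they found the resulting gain over plain Monte Carlo (MC).
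We get both results, with their exact constants, from one observation: for
$\theta>1$, the scaled half width is a weighted arithmetic mean of two
numbers whose weighted geometric mean does not depend on $n$. That geometric
mean is the minimum, and the best $n$ makes the two numbers equal.
\end{abstract}

\section{Introduction}

We give a simpler proof of the main result of Jain, Hickernell, Owen and
Sorokin \cite{JHOS} on how to allocate samples for an RQMC confidence
interval with guaranteed coverage.

The allocation problem arises because accuracy and coverage compete for the
same budget. RQMC with $n$ points can have a variance as small as $n^{-3}$,
up to logarithmic factors, on smooth integrands \cite{Owe97}. This favors a
few large point sets. The empirical Bernstein and betting intervals of
\cite{MauPon09,WauRam24} are valid in finite samples of bounded data, but
they need many independent observations to be narrow. This favors many small
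point sets. See \cite{Owe25,Owe26} for surveys of RQMC and its error
estimates.

In \cite{JHOS} the tradeoff is resolved for an oracle that knows the variance
$\sigma_0^2n^{-\theta}$ and uses Bennett's interval. Their Theorem~1 finds the
best $n$ by using convexity of the half width and solving for the zero of its
derivative. Their Theorem~2 substitutes that zero into both terms of the half
width and collects the fractional powers to compare RQMC with MC. For
$\theta>1$ the outcome is $n=\Theta(N^{1/(\theta+1)})$ and a width of
$\Theta(N^{-\theta/(\theta+1)})$. We know of no other proof of these theorems
in the literature.

Here a single use of the arithmetic-geometric mean (AM-GM) inequality replaces
both calculations. The device is classical. Minimizing a sum of powers by
finding a product of its terms that is free of the variables is the idea
behind geometric programming, due to Zener \cite{Zen61} and Duffin
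\cite{Duf62}. Our contribution is to apply it to the Bennett width, with a
scaling in which the constant of \cite[Theorem~2]{JHOS} is that product.

Section~\ref{sec:notation} defines the half width and recalls the AM-GM
inequality with its proof. Section~\ref{sec:asymptotic} proves the two
theorems, and then shows that their rates persist for integer sample sizes
when the variance is only $\Theta(n^{-\theta})$. Section~\ref{sec:finite}
works through an example, and Section~\ref{sec:discussion} compares the old
and new proofs.

\section{Background and notation}\label{sec:notation}

Throughout, $0<\alpha<1$ is fixed and $N>0$ is the budget. As in \cite{JHOS},
we put $N_\alpha=N/\log(2/\alpha)$. For positive quantities, $a=\Theta(b)$
means that $a/b$ is eventually bounded away from zero and infinity.

\subsection{Bennett intervals for RQMC}

Let $f:[0,1]^d\to[0,1]$ have integral $\mu$. An RQMC estimate is an average
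$Y=n^{-1}\sum_{k=1}^nf(\bsx_k)$ over dependent points that are individually
uniform on $[0,1]^d$. It lies in $[0,1]$ and has mean $\mu$, and we call its
variance $\sigma_n^2$. If $\bar Y_R$ is the average of $R$ independent copies
of $Y$, then Theorem~3 of \cite{MauPon09}, applied to each tail, gives
$\Pr(|\bar Y_R-\mu|\le H^\ben(n,R))\ge1-\alpha$ for
\begin{align}\label{eq:bennett}
H^\ben(n,R)=\sqrt{\frac{2\sigma_n^2\log(2/\alpha)}{R}}+\frac{\log(2/\alpha)}{3R}.
\end{align}
The coverage property is the reason to study~\eqref{eq:bennett}. Our proofs
use only the formula.

\subsection{Arithmetic and geometric means}

For $u,v>0$ and weights $a,b>0$, let $G=(u^av^b)^{1/(a+b)}$. The AM-GM
inequality is
\begin{align}\label{eq:amgm}
au+bv\ge(a+b)G,\quad\text{with equality if and only if $u=v$.}
\end{align}
We include P\'olya's proof \cite[Chapter~2]{Ste04}. Because $t\ge1+\log t$,
with equality only at $t=1$,
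$$
a\frac uG+b\frac vG\ge a+b+\log\frac{u^av^b}{G^{a+b}}=a+b,
$$
with equality exactly when $u=v=G$.

\section{Optimal sample sizes and width comparisons}\label{sec:asymptotic}

The variance model of \cite{JHOS} is
\begin{align}\label{eq:model}
\sigma_n^2=\sigma_0^2n^{-\theta},
\end{align}
with $n$ treated as a continuous variable and $R=N/n$. Write
$H(n)=H^\ben(n,N/n)$. Multiplying~\eqref{eq:bennett} by $N_\alpha$ gives
\begin{align}\label{eq:scaled}
N_\alpha H(n)=\sqrt{2\sigma_0^2N_\alpha n^{1-\theta}}+\frac n3.
\end{align}
Our first statement is Theorem~1 of \cite{JHOS} together with the value of the
minimum.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:model} with $\sigma_0>0$, and let $N>0$. For $\theta=1$, the
unique minimizer of $H$ on $[1,\infty)$ is $n_*=1$. For $\theta>1$, the unique
minimizer of $H$ on $(0,\infty)$ is
\begin{align}\label{eq:nstar}
n_*=\biggl(\frac{9(\theta-1)^2\sigma_0^2N}{2\log(2/\alpha)}\biggr)^{1/(\theta+1)},
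\end{align}
and $N_\alpha H(n_*)=(\theta+1)G$, where
$G=\bigl(\frac12[3(\theta-1)]^{1-\theta}N_\alpha\sigma_0^2\bigr)^{1/(\theta+1)}$.
\end{theorem}

\begin{proof}
For $\theta=1$, the right side of~\eqref{eq:scaled} is a constant plus $n/3$,
so it is least at $n=1$. For $\theta>1$, it is $2u+(\theta-1)v$ with
$$
u=\sqrt{\frac{\sigma_0^2N_\alpha}{2n^{\theta-1}}}
\quad\text{and}\quad
v=\frac{n}{3(\theta-1)}.
$$
The powers of $n$ cancel in $u^2v^{\theta-1}=G^{\theta+1}$. Therefore
\eqref{eq:amgm} gives $N_\alpha H(n)\ge(\theta+1)G$ for every $n>0$. Equality
holds if and only if $u^2=v^2$, that is,
$n^{\theta+1}=9(\theta-1)^2\sigma_0^2N_\alpha/2$.
\end{proof}

In the degenerate case $\sigma_0=0$, the half width is proportional to $n$ and
one takes $n=1$.

A rule with $n=1$ is plain MC. Since we already have the minimum of $H$, the
comparison in Theorem~2 of \cite{JHOS} can be read off.

\begin{theorem}\label{thm:ratio}
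Assume~\eqref{eq:model} with $\sigma_0>0$ and $\theta>1$. The half widths
$H_\rqmc=H(n_*)$ and $H_\mc=H(1)$ satisfy
$$
\frac{H_\rqmc}{H_\mc}
=\frac{\theta+1}{\sqrt{2\sigma_0^2N_\alpha}+1/3}
\biggl(\frac12[3(\theta-1)]^{1-\theta}N_\alpha\sigma_0^2\biggr)^{1/(\theta+1)},
$$
which is $\Theta(N^{(1-\theta)/(2\theta+2)})$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Divide $(\theta+1)G$ by the value of~\eqref{eq:scaled} at $n=1$. These two
quantities are $\Theta(N^{1/(\theta+1)})$ and $\Theta(N^{1/2})$, respectively.
\end{proof}

The optimal half width itself is
$(\theta+1)G/N_\alpha=\Theta(N^{-\theta/(\theta+1)})$. This completes the proof
of both theorems of \cite{JHOS}. The rest of this section concerns integer
sample sizes.

Convexity is used again in \cite{JHOS} to justify rounding $n_*$ up or down.
That remark also follows from~\eqref{eq:amgm}. For $n\ne m$, the ratios
$x=u(n)/u(m)$ and $y=v(n)/v(m)=n/m$ are unequal and have $x^2y^{\theta-1}=1$.
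Hence $2(x-1)>-(\theta-1)(y-1)$, and
\begin{align*}
N_\alpha\bigl(H(n)-H(m)\bigr)&=2u(m)(x-1)+(\theta-1)v(m)(y-1)\\
&>(\theta-1)\bigl(v(m)-u(m)\bigr)(n/m-1).
\end{align*}
Now $v(m)-u(m)$ has the sign of $m-n_*$, so $H$ increases as we move away from
$n_*$ in either direction. In any finite list of sample sizes, only the nearest
one on each side of $n_*$ needs to be checked.

The abstract of \cite{JHOS} states the rates under the condition
$\sigma_n^2=\Theta(n^{-\theta})$, which is weaker than~\eqref{eq:model}. For
completeness we prove that form too. We make $n$ and $R$ integers, and we allow
$n$ to be restricted to powers of $2$, as is usual for Sobol' points.

\begin{theorem}\label{thm:rates}
Let $\theta>1$ and let $S$ be a set of positive integers containing
$1,2,4,8,\dots$. Suppose that $\sigma_n>0$ for $n\in S$ and that
$\sigma_n^2=\Theta(n^{-\theta})$ as $n\to\infty$ in $S$. Then as $N\to\infty$,
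the minimum of $H^\ben(n,\lfloor N/n\rfloor)$ over $n\in S\cap[1,N]$ is
$\Theta(N^{-\theta/(\theta+1)})$, and every minimizer is
$\Theta(N^{1/(\theta+1)})$.
\end{theorem}

\begin{proof}
Write $n=tN^{1/(\theta+1)}$ and $\phi(t)=t^{(1-\theta)/2}+t$. The hypotheses put
$n^\theta\sigma_n^2$ between two positive constants on all of $S$. Also
$N/(2n)\le\lfloor N/n\rfloor\le N/n$ for $n\le N$. By~\eqref{eq:bennett} there
are then $c,C>0$, free of $n$ and $N$, with
$$
c\,\phi(t)\le N^{\theta/(\theta+1)}H^\ben(n,\lfloor N/n\rfloor)\le C\phi(t).
$$
We always have $\phi(t)\ge1$. Some power of $2$ in $[1,N]$ has $1/2<t\le1$, and
there $\phi(t)\le K$ for $K=2^{(\theta-1)/2}+1$. So the minimum of the middle
expression lies in $[c,CK]$. Any minimizer has $\phi(t)\le CK/c$, which keeps $t$
away from zero and infinity.
\end{proof}

Positivity cannot be dropped. If $\sigma_n=0$ for one fixed $n\in S$, then that
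$n$ gives a width of $\Theta(1/N)$.

\section{A finite sample evaluation}\label{sec:finite}

We illustrate the proof with the integrand $f(x)=1\{x<1/3\}$ from
\cite[Section~4.1]{JHOS}. For $n$ a power of $2$, scrambled Sobol' sampling puts
one uniform point in each interval $[(\ell-1)/n,\ell/n)$. Only one of the $n$
function values is random, and it is Bernoulli with mean $1/3$ or $2/3$. Thus
\eqref{eq:model} holds at these $n$ with $\theta=2$ and $\sigma_0^2=2/9$.

In this case $u=\sqrt{N_\alpha/n}/3$ and $v=n/3$, with $u^2v=N_\alpha/27$.
Theorem~\ref{thm:main} becomes
$$
n_*=N_\alpha^{1/3}\quad\text{and}\quad H(n_*)=N_\alpha^{-2/3}.
$$
Table~\ref{tab:example} shows how the width falls as $u$ and $v$ come together.
The best power of $2$ is $n=8$, and its width agrees with Table~1 of \cite{JHOS}.
It is about one percent above the continuous optimum.

\begin{table}[ht]\centering
\begin{tabular}{cccc}
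\toprule
$n$ & $u$ & $v$ & $2H(n)$\\
\midrule
1 & 5.554 & 0.333 & 0.0824\\
2 & 3.927 & 0.667 & 0.0614\\
4 & 2.777 & 1.333 & 0.0496\\
$n_*\approx6.52$ & 2.174 & 2.174 & 0.0470\\
8 & 1.964 & 2.667 & 0.0475\\
16 & 1.388 & 5.333 & 0.0584\\
\bottomrule
\end{tabular}
\caption{\label{tab:example}
Bennett widths for $\sigma_n^2=2/(9n^2)$, $N=1024$ and $\alpha=0.05$. Every row
has the same geometric mean $G=(u^2v)^{1/3}\approx2.174$.}
\end{table}

\section{Discussion}\label{sec:discussion}

The calculus argument for $n_*$ in \cite{JHOS} is already short, but it gives
only the location of the minimum. Most of the algebra there goes into finding
the value. In the proof above, one cancellation gives the value, and the
equation $u=v$ gives the existence, uniqueness and location of the minimizer.
We never differentiate $H$, check its convexity, or substitute $n_*$ into it.
The only analytic fact used is $t\ge1+\log t$.

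The proof also explains the constants. The weights $2$ and $\theta-1$ are, up to
a common factor, the only ones that cancel $n$, and the factor $\theta+1$ in
Theorem~\ref{thm:ratio} is their sum. At $n_*$, the variance term and the range
term of~\eqref{eq:bennett} are in the ratio $2:(\theta-1)$, whatever $N$,
$\alpha$ and $\sigma_0$ may be.

Like the theorems of \cite{JHOS}, these results are about the oracle's Bennett
interval. They do not determine the best $n$ for empirical Bernstein or betting
intervals, which that paper examines by simulation.

\end{document}
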